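\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\fkK}{\mathfrak K}
\newcommand{\clD}{\mathcal D}
\newcommand{\clE}{\mathcal E}
\newcommand{\clL}{\mathcal L}
\newcommand{\clP}{\mathcal P}
\newcommand{\clU}{\mathcal U}
\newcommand{\clZ}{\mathcal Z}
\newcommand{\rmd}{\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\rmL}{\mathrm L}
\newcommand{\rmD}{\mathrm D}
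\newcommand{\Arc}{A_{\rm rc}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Numbers of actuators and sensors for equations with memory]{Numbers of actuators and sensors for bounded-cost stabilization of parabolic equations with completely monotone memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how a memory term changes the numbers of actuators and sensors needed to stabilize a nonautonomous parabolic equation with a prescribed bound on the normalized $\rmL^2$ cost of the state. The kernel is completely monotone, the domain is a convex polyhedron of dimension $d\ge2$, and the reaction--convection term has size at most $R$. When $R$ is large compared with the effective diffusivity, the least numbers are bounded above and below by one explicit function of the kernel, up to constant factors in its value and in its argument. For diffusion $\nu$ and kernel $\eta\rme^{-\gamma t}$, with $\gamma\le R/16$ and $\nu/R+\eta/R^2$ small, their order is $(R/\nu)^{d/2}(1+\eta/(\nu R))^{-1/2}$, although the order of the number of unstable modes does not decrease with $\eta$. The upper bound is attained by explicit local feedback on balls concentrated near a grid of hyperplanes. The lower bound holds for arbitrary actuators and inputs. For $\eta$ large enough, the other data being fixed, the largest multiplicity of the low Laplacian eigenvalues is a sufficient number.
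\end{abstract}

\keywords{parabolic equations with memory, output-feedback stabilization, number and placement of actuators, completely monotone kernels}
\subjclass[2020]{93B52, 93C20, 93D15, 45K05}
\maketitle

\section{Introduction}
Consider, for $t>0$, the controlled equation with memory
\begin{subequations}\label{sys}
\begin{align}
&\tfrac{\partial}{\partial t}y=\nu\Delta y-ay-b\cdot\nabla y+\eta\int_0^t\fkK(t-t')\Delta y(t')\,\rmd t'+\sum_{j=1}^Mu_j(t)\Phi_j,\qquad y(0)=y_0,\\
&w(t)=W^\vee y(t)\coloneqq\bigl((\Psi_1,y(t))_H,\dots,(\Psi_S,y(t))_H\bigr),
\end{align}
\end{subequations}
in a bounded open convex polyhedron $\Omega\subset\bbR^d$, $d\ge2$, under homogeneous Dirichlet or Neumann boundary conditions. Here $\nu>0$, $\eta\ge0$, and the actuators $\Phi_j$ and sensors $\Psi_i$ belong to $H\coloneqq\rmL^2(\Omega)$. The kernel $\fkK$ is completely monotone and integrable near $0$. The main examples are
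\begin{equation}\label{kernels}
\fkK(t)=\rme^{-\gamma t},\quad\gamma\ge0,\qquad\mbox{and}\qquad\fkK(t)=t^{\gamma-1},\quad0<\gamma<1.
\end{equation}
The coefficients $a(x,t)$ and $b(x,t)$ are measurable and, for a given $R>0$,
\begin{equation}\label{ab}
|a(x,t)|\le R,\qquad|b(x,t)|^2\le\nu R.
\end{equation}

Khan, Mahajan, and Rodrigues~\cite{KMR} study the stabilization of~\eqref{sys} by explicit projections and a Luenberger observer. They take enough actuators and sensors to stabilize the equation with $\eta=0$, and then use the sign of the memory term. In their simulations, however, two actuators and two sensors fail for small $\eta$ and appear to succeed for larger $\eta$, and they point out that their proof does not account for this~\cite[Sect.~5.5]{KMR}. This suggests our question: \emph{how many actuators and sensors does the memory save, and where should the remaining ones be placed?}

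\subsection{Stabilization at bounded cost}
Let $A=-\Delta$, let $\Arc y=ay+b\cdot\nabla y$, and abbreviate
\[
\clP y\coloneqq\dot y+\nu Ay+\eta\fkK*Ay+\Arc y,
\]
where $*$ is convolution over $(0,t)$. A count of devices should come with a performance requirement: an autonomous equation with simple spectrum can be stabilized by one actuator, whatever its instability, if huge transients are accepted. We require
\begin{equation}\label{cost}
R\int_0^\infty\norm{y(t)}{H}^2\rmd t\le D\norm{y_0}{H}^2.
\end{equation}
The factor $R$ makes the cost bound $D$ dimensionless.

Let $M_D(R)$ be the least number of actuators in $H$ such that, for every $(a,b)$ as in~\eqref{ab} and every $y_0\in H$, some locally square integrable input $u$ gives~\eqref{cost}. Let $S_D(R)$ be the least number of sensors in $H$ such that, for every such $(a,b)$, some output injection $L\in\clL(\bbR^S,H)$ makes all solutions of the error equation $\clP z=LW^\vee z$ satisfy~\eqref{cost}.

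Our upper bounds use only simple devices. The actuators and sensors are indicator functions of pairwise disjoint balls $\omega^j$ and $\omega^j_{\rm m}$, and we set
\begin{equation}\label{FUW}
F_Uv\coloneqq\sum_j\frac{\lambda_j}{|\omega^j|}\Bigl(\int_{\omega^j}v\Bigr)1_{\omega^j},\qquad
F_Wv\coloneqq\sum_j\frac{\lambda_j}{|\omega_{\rm m}^j|}\Bigl(\int_{\omega_{\rm m}^j}v\Bigr)1_{\omega_{\rm m}^j},
\end{equation}
with gains $\lambda_j>0$. For equal gains these are the scaled orthogonal projections of~\cite{KMR}. With a state estimate $\widehat y$, the closed loop is $\clP y=-F_U\widehat y$, $\clP\widehat y=-F_U\widehat y-F_W(\widehat y-y)$. In terms of $z=\widehat y-y$ it reads
\begin{equation}\label{CL}
\clP y+F_Uy=-F_Uz,\qquad\clP z+F_Wz=0,\qquad(y,z)(0)=(y_0,z_0).
\end{equation}

\subsection{The count}
The effective diffusivity is
\[
m(s)\coloneqq\nu+\eta\int_0^\infty\rme^{-st}\fkK(t)\,\rmd t,\qquad\re s>0.
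\]
For $\rho>0$, the function $\tau\mapsto\rme^{\rho/\tau}\tau m(\tau)$ has a unique minimizer $\tau_\rho>0$ (Lemma~\ref{lem:scales}). Denote its minimum by $c_\rho^2$, with $c_\rho>0$, and put
\begin{equation}\label{N}
\ell_\rho\coloneqq c_\rho/\rho,\qquad h_\rho\coloneqq c_\rho/\tau_\rho,\qquad N(\rho)\coloneqq\ell_\rho^{-1}h_\rho^{1-d}.
\end{equation}

\begin{mainresult}
There is a constant $C_\Omega\ge1$, depending only on $\Omega$, with the following property. For every $\nu$, $\eta$, $\fkK$ as above, every $R\ge C_\Omega m(R)$, and every $D\ge8$,
\begin{equation}\label{main}
\frac{N(R/8)}{C_\Omega\ln D}\ \le\ M_D(R),\ S_D(R)\ \le\ C_\Omega N(C_\Omega R).
\end{equation}
The upper bound is attained by operators~\eqref{FUW} which do not depend on $(a,b)$ and for which all solutions of~\eqref{CL} tend to zero. The lower bound already holds for $a=-R$, $b=0$.
\end{mainresult}

The two halves are stated more precisely in Theorems~\ref{thm:upper} and~\ref{thm:lower}. For fixed $D$ and $R\ge C_\Omega m(R)$, they give the exact order for the kernels~\eqref{kernels}:
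\begin{align}
M_D(R)\asymp S_D(R)&\asymp\Bigl(\frac R\nu\Bigr)^{d/2}\Bigl(1+\frac\eta{\nu R}\Bigr)^{-1/2}&&\mbox{for }\fkK(t)=\rme^{-\gamma t},\ \gamma\le R/16,\label{order-exp}\\
M_D(R)\asymp S_D(R)&\asymp\Bigl(\frac R\nu\Bigr)^{d/2}\Bigl(1+\frac\eta{\nu R^\gamma}\Bigr)^{-d/2}&&\mbox{for }\fkK(t)=t^{\gamma-1}.\label{order-ws}
\end{align}
The constants in~\eqref{order-ws} depend on $\gamma$ as well.

The two exponents come from different mechanisms. The weakly singular kernel acts as additional diffusion. The exponential kernel leaves of the order of $(R/\nu)^{d/2}$ unstable modes (Remark~\ref{rem:modes}), but turns them into waves. In general, $c_\rho$ is a wave speed, waves shorter than $h_\rho$ are damped by the medium at rate about $\rho$, and longer waves travel the distance $\ell_\rho$ in time $1/\rho$. We intercept them on walls a distance $\ell_\rho$ apart. The radius of each ball is proportional to $h_\rho$ plus its distance to the walls, and its gain is proportional to $c_\rho$ divided by the radius. As $\eta$ goes from $\nu R$ to a small multiple of $R^2$, the count~\eqref{order-exp} drops from $(R/\nu)^{d/2}$ to $(R/\nu)^{(d-1)/2}$.

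\subsection{Literature review}
The closest work is~\cite{KMR}, from which we take the model and the form of the closed loop. It builds on the projection feedbacks of~\cite{KR,Rod}; feedback through local averages is also used in~\cite{AT}. The design in~\cite{KMR} rests on a coercivity inequality of the type $\nu\norm{\nabla v}{H}^2+(F_Uv,v)_H\ge R\norm{v}{H}^2$. By the min--max principle this needs of the order of $(R/\nu)^{d/2}$ actuators, whatever the memory. The finite-rank feedbacks for damped wave equations in~\cite{KT} likewise resolve all the low modes.

For autonomous equations with exponential memory, \cite{SAMN,SN} verify stabilizability by the Hautus test and construct Riccati feedbacks. Rank-one stabilization of many unstable modes is discussed in~\cite{KKZ}. We are not aware of an earlier estimate of how the number of devices needed at bounded cost depends on the kernel.

Our proofs use several known ideas. For matrices, the exponential growth of the control cost in the ratio of clustered or unstable eigenvalues to inputs is due to~\cite{PZB,Ols,SR}; our lower bound adapts the polynomial approximation behind~\cite{PZB,Ols} to a Volterra equation. Intercepting all rays is the principle of geometric control~\cite{BLR}. Damping on thin meshes is used, for example, in~\cite{Ast}, and damping inversely proportional to the distance to an endpoint in~\cite{CC}. These dampings have infinite rank. Our main task is to obtain a uniform estimate with the least possible order of the rank, which we do with multipliers of Morawetz type (cf.~\cite{PV}). For waves in media with completely monotone memory see~\cite{Han}. The compactness argument in Section~\ref{sec:large} is in the spirit of dissipation enhancement~\cite{CKRZ}.

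\subsection{Outline of paper and notation}
Section~\ref{sec:assum} lists the assumptions, with a frequency-domain inequality in place of coercivity. Section~\ref{sec:stab} derives stability from them, and Section~\ref{sec:satisf} constructs devices which satisfy them. The lower bound is proven in Section~\ref{sec:lower}. Sections~\ref{sec:kernels} and~\ref{sec:large} treat the kernels~\eqref{kernels} and large $\eta$. Section~\ref{sec:final} comments on the scope of the results.

We write $V=W^{1,2}_0(\Omega)$ or $V=W^{1,2}(\Omega)$, according to the boundary conditions, and $\bbC_+=\{\re s>0\}$. Spaces are complexified when needed. A tilde denotes the Laplace transform in time, and $\norm{\cdot}{2}$ is the norm of $\rmL^2(\bbR_+;H)$. The letter $C$ stands for positive constants depending only on $\Omega$, and $C_\epsilon$ for constants depending on $\Omega$ and $\epsilon$.

\section{Assumptions}\label{sec:assum}
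\begin{assumption}\label{ass:K}
We have $\eta\fkK(t)=\int_{[0,\infty)}\rme^{-\sigma t}\rmd\mu(\sigma)$ for a measure $\mu\ge0$ with $\int(1+\sigma)^{-1}\rmd\mu<\infty$.
\end{assumption}

\begin{assumption}\label{ass:rc}
The family $\Arc(t)\in\clL(V,H)$ is strongly measurable, and $\norm{\Arc(t)v}{H}\le R\norm{v}{H}+\sqrt{\nu R}\norm{\nabla v}{H}$.
\end{assumption}

\begin{assumption}\label{ass:F}
Each $F\in\{F_U,F_W\}$ is a symmetric nonnegative operator in $\clL(H)$, and
\begin{equation}\label{res}
4R\norm{v}{H}\le\norm{(s+m(s)A+F)v}{H}\qquad\mbox{for all }s\in\bbC_+,\ v\in\rmD(A).
\end{equation}
\end{assumption}

We record some consequences of Assumption~\ref{ass:K}. We have
\begin{equation}\label{IJ}
m(s)=\nu+\int\frac{\rmd\mu}{s+\sigma}=J(s)+\overline sI(s),\qquad I(s)\coloneqq\int\frac{\rmd\mu}{|s+\sigma|^2},\quad J(s)\coloneqq\nu+\int\frac{\sigma\,\rmd\mu}{|s+\sigma|^2}.
\end{equation}
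On $\bbR_+$, $m$ is nonincreasing and $(\tau m(\tau))'=J(\tau)>0$. For $s\in\bbC_+$, $\tau=|s|$, and $\sigma\ge0$ we have $2^{-1/2}(\tau+\sigma)\le|s+\sigma|\le\tau+\sigma$. Hence
\begin{subequations}\label{m-est}
\begin{align}
&I(\tau)\le I(s)\le2I(\tau),\qquad J(\tau)\le J(s)\le2J(\tau),\qquad\re m(s)\ge J(\tau),\\
&2^{-1/2}m(\tau)\le2^{-1/2}\bigl(J(s)+\tau I(s)\bigr)\le|m(s)|\le2^{1/2}m(\tau).
\end{align}
\end{subequations}
These inequalities hold for $\nu=0$ too. Finally, the memory term is of positive type, that is, $\eta\int_0^T(\fkK*\nabla y,\nabla y)_H\,\rmd t\ge0$. Indeed, $\psi=\rme^{-\sigma\cdot}*\nabla y$ satisfies $\psi(0)=0$ and $\nabla y=\dot\psi+\sigma\psi$, so that $\int_0^T(\psi,\nabla y)_H\,\rmd t\ge0$.

\section{Stability of the closed-loop system}\label{sec:stab}
Solutions are understood in the weak sense, with $y\in\rmL^2(0,T;V)$ and $\dot y\in\rmL^2(0,T;V')$ for all $T$. They exist and are unique by the contraction principle, because the memory operator from $\rmL^2(0,T;V)$ to $\rmL^2(0,T;V')$ is arbitrarily small in exponentially weighted norms. Put
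\[
\norm{y}{*}\coloneqq\max\Bigl\{\sup_{t\ge0}\norm{y(t)}{H},\ \sqrt{8R}\norm{y}{2}\Bigr\}.
\]

\begin{theorem}\label{thm:stab}
Under Assumptions~\ref{ass:K}--\ref{ass:F}, let $F\in\{F_U,F_W\}$ and $f\in\rmL^2(\bbR_+;H)$. The solution of $\clP y+Fy=f$, $y(0)=y_0$, satisfies
\begin{equation}\label{ISS}
\norm{y}{*}\le8\bigl(\norm{y_0}{H}+(8R)^{-1/2}\norm{f}{2}\bigr),\qquad\lim_{t\to\infty}\norm{y(t)}{H}=0.
\end{equation}
In particular, \eqref{cost} holds with $D=8$ when $f=0$. The solution of~\eqref{CL} tends to zero in $H\times H$, and
\begin{equation}\label{CLest}
\norm{z}{*}\le8\norm{z_0}{H},\qquad\norm{y}{*}\le8\norm{y_0}{H}+8R^{-1}\norm{F_U}{\clL(H)}\norm{z_0}{H}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose first that $\Arc=0$. Testing with $2y$ gives
\begin{equation}\label{energy}
\norm{y(t)}{H}^2+2\nu\int_0^t\norm{\nabla y}{H}^2\le\norm{y_0}{H}^2+2\int_0^t\norm{f}{H}\norm{y}{H}.
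\end{equation}
So the norm of $y$ in $\rmL^2(0,t;V)$ grows at most polynomially, and $(s+m(s)A+F)\widetilde y=y_0+\widetilde f$ in $\bbC_+$. If $y_0=0$, then~\eqref{res} and the Plancherel theorem on the lines $\re s=x$, $x\downarrow0$, give $4R\norm{y}{2}\le\norm{f}{2}$.

For general $y_0$, let $\clP y^1+Fy^1+4Ry^1=0$ and $y^1(0)=y_0$. Testing with $2y^1$ gives $8R\norm{y^1}{2}^2\le\norm{y_0}{H}^2$. The difference $y-y^1$ has zero initial state and forcing $f+4Ry^1$. With $E\coloneqq\norm{f}{2}+\sqrt{8R}\norm{y_0}{H}$ we obtain the first of the following bounds, and~\eqref{energy} gives the others:
\begin{equation}\label{three}
R\norm{y}{2}\le\tfrac14E,\qquad\sqrt{\nu R}\norm{\nabla y}{2}\le\tfrac12E,\qquad\sup_t\norm{y(t)}{H}^2\le(2R)^{-1}E^2.
\end{equation}

For general $\Arc$, fix $T>0$ and let $E_T$ be the value of $E$ for the forcing $1_{(0,T)}(f-\Arc y)$. By causality, \eqref{three} holds on $(0,T)$ with $E_T$. Assumption~\ref{ass:rc} yields $E_T\le E+\frac34E_T$. Thus~\eqref{three} holds with $4E$ in place of $E$, which gives the bound in~\eqref{ISS} and $y\in\rmL^2(\bbR_+;V)$.

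Now $\dot y=g-\eta\fkK*Ay$ with $g\in\rmL^2(\bbR_+;V')$. The Laplace transform of $\dot y$ is
\[
s\widetilde y-y_0=\widetilde g-(m(s)-\nu)A\widetilde y.
\]
Use the left side for $|s|\le1$, and the right side for $|s|\ge1$, where $m$ is bounded. The $\rmL^2$ norms of this $V'$-valued function on vertical lines in $\bbC_+$ are then uniformly bounded, so $\dot y\in\rmL^2(\bbR_+;V')$. Hence $\norm{y}{H}^2\in W^{1,1}(\bbR_+)$, and it tends to zero. For~\eqref{CL}, apply~\eqref{ISS} to $z$, and then to $y$ with $f=-F_Uz$.
\end{proof}

\section{Satisfiability of the assumptions}\label{sec:satisf}
For~\eqref{sys}, Assumption~\ref{ass:K} is Bernstein's theorem and Assumption~\ref{ass:rc} follows from~\eqref{ab}. This section deals with Assumption~\ref{ass:F}.

\subsection{The scales of the kernel}
\begin{lemma}\label{lem:scales}
The function $\kappa(\tau)\coloneqq\tau J(\tau)/m(\tau)$ is strictly increasing on $\bbR_+$, and $\tau_\rho$ is the unique solution of $\kappa(\tau)=\rho$. Moreover, $\tau_\rho\ge\rho$ and
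\begin{equation}\label{speed}
\rme^{-1}c_\rho^2\le\tau m(\tau)\le c_\rho^2\qquad\mbox{for }\rho\le\tau\le\tau_\rho.
\end{equation}
In particular, $h_\rho\le\ell_\rho$ and $m(\rho)/\rho\le\ell_\rho^2\le\rme\,m(\rho)/\rho$.
\end{lemma}

\begin{proof}
The function $G(t)\coloneqq t^{-1}m(1/t)=\nu/t+\int(1+\sigma t)^{-1}\rmd\mu$ is strictly log-convex, being a superposition of log-convex functions of which the first is strictly so. Since $\kappa(\tau)=-(G'/G)(1/\tau)$, the function $\kappa$ is strictly increasing. From $\nu\le J\le m$ we get $\kappa(\tau)\le\tau$ and $\kappa(\infty)=\infty$. The logarithmic derivative of $\rme^{\rho/\tau}\tau m(\tau)$ is $\tau^{-2}(\kappa(\tau)-\rho)$, which identifies $\tau_\rho$. Finally, for $\rho\le\tau\le\tau_\rho$,
\[
\tau m(\tau)\le\tau_\rho m(\tau_\rho)\le c_\rho^2\le\rme^{\rho/\tau}\tau m(\tau)\le\rme\,\tau m(\tau).\qedhere
\]
\end{proof}

\subsection{Placement of the actuators and sensors}\label{ssec:place}
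Fix $\rho$, write $(c,h,\ell)=(c_\rho,h_\rho,\ell_\rho)$, and assume that $h\le\diam\Omega$. The \emph{walls} are the hyperplanes $\{x_i=k\ell\}$, with $1\le i\le d$ and $k\in\mathbb Z$, together with the hyperplanes containing the facets of $\Omega$. Let $\delta(x)\le\ell/2$ be the distance to the walls, and set
\[
\Lambda(x)\coloneqq h+\delta(x),\qquad\Omega_t\coloneqq\{x\in\Omega\mid\delta(x)<t\}.
\]

Let $0<\epsilon\le1/100$. Choose a maximal family of points $x^j\in\Omega$, $1\le j\le M$, such that the balls $B(x^j,\epsilon\Lambda_j)$ are pairwise disjoint, where $\Lambda_j\coloneqq\Lambda(x^j)$. Fix two disjoint balls in $\Omega$, once and for all. Let $\omega^j$ and $\omega^j_{\rm m}$ be their images under the homothety with center $x^j$ and ratio $\epsilon\Lambda_j/\diam\Omega$. By convexity they lie in $\Omega\cap B(x^j,\epsilon\Lambda_j)$. The gains in~\eqref{FUW} are
\begin{equation}\label{gains}
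\lambda_j\coloneqq c/\Lambda_j\le\tau_\rho.
\end{equation}
At most $C(1+\ell^{-1})$ walls meet $\overline\Omega$. Since $d\ge2$, it follows that
\begin{equation}\label{count}
\epsilon^dM\le C\int_\Omega\Lambda^{-d}\le C(1+\ell^{-1})\int_0^\infty(h+t)^{-d}\rmd t\le C(1+\ell^{-1})h^{1-d}.
\end{equation}

The arguments for actuators and sensors are identical, so we consider the actuators. Let $v_j$ be the mean of $v$ over $\omega^j$, and write
\[
F_0\coloneqq c^{-1}F_U,\qquad\clD(v)\coloneqq(F_0v,v)_H=\sum_j\Lambda_j^{-1}|\omega^j||v_j|^2.
\]

\begin{lemma}
For $t\ge h$ and $v\in V$, with $C$ independent of $\epsilon$,
\begin{equation}\label{poinc}
\int_{\Omega_t}|v|^2\le Ct\,\clD(v)+C\epsilon^2t^2\int_{\Omega_{2t}}|\nabla v|^2.
\end{equation}
\end{lemma}

\begin{proof}
The function $\Lambda$ is $1$-Lipschitz. So, by maximality, the convex sets $O_j\coloneqq\Omega\cap B(x^j,3\epsilon\Lambda_j)$ cover $\Omega$, and by disjointness their overlap is bounded in terms of $d$. The Poincar\'e constant of a convex set is at most its diameter over $\pi$~\cite{Beb}, and $|O_j|\le C|\omega^j|$. Hence
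\[
\int_{O_j}|v|^2\le C|\omega^j||v_j|^2+C\epsilon^2\Lambda_j^2\int_{O_j}|\nabla v|^2.
\]
If $O_j$ meets $\Omega_t$, then $\Lambda_j\le3t$ and $O_j\subset\Omega_{2t}$. It remains to sum over these $j$.
\end{proof}

\subsection{An estimate for the Helmholtz equation}
A wave of length $r$ is resolved by the balls within distance of order $r$ from the walls. The larger balls do not resolve it, and we must show that they scatter it only weakly. The next lemma does this. Its factor $(\varrho\xi)^{-1/2}$ comes from the curvature of the sphere and makes the contributions of the different radii summable.

\begin{lemma}\label{lem:ball}
Let $B\subset\bbR^d$ be a ball of radius $\varrho$, let $e$ be a unit vector, and let $\xi>0$. For $\varphi\in W^{2,2}(\bbR^d)$,
\[
\Bigl|\int_B\nabla\varphi\Bigr|^2+\varrho^{-2}\Bigl|\int_B\varphi\Bigr|^2\le\frac{C\varrho^{d-2}}{(\varrho\xi)^{1/2}}\int_{\bbR^d}\Bigl(|\varphi|^2+\varrho^2|e\cdot\nabla\varphi|^2+\varrho^2\xi^{-2}|(\Delta+\xi^2)\varphi|^2\Bigr).
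\]
\end{lemma}

\begin{proof}
By scaling we may take $\varrho=1$. At frequencies of modulus $k$, the Fourier transform of $1_B$ is bounded by $C(1+k)^{-(d+1)/2}$. Also, $\xi^{-1}|k^2-\xi^2|\ge|k-\xi|$. By the Plancherel theorem and the Cauchy--Schwarz inequality in polar coordinates, it suffices to show that
\[
\int_0^\infty\!\!\int_{\mathbb S^{d-1}}\frac{\rmd\theta\,\rmd k}{1+k^2(e\cdot\theta)^2+(k-\xi)^2}\le C\xi^{-1/2}.
\]
This is clear for $\xi\le4$. For $\xi>4$, the region $|k-\xi|\ge\xi^{1/2}$ contributes at most $C\xi^{-1/2}$. On the remaining interval, of length $2\xi^{1/2}$, we have $k\ge\xi/2$, and the inner integral is at most $C/k$ because $d\ge2$.
\end{proof}

\begin{lemma}\label{lem:helm}
There is $\epsilon_0=\epsilon_0(\Omega)>0$ such that the following holds for $\epsilon\le\epsilon_0$. Let $v\in\rmD(A)$, $\norm{v}{H}=1$, and $\xi\coloneqq\norm{\nabla v}{H}$. Suppose that $h\le r\le\ell$, $\frac12\le r\xi\le3$, and
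\[
r(\Delta+\xi^2)v=g+\zeta F_0v,\qquad g\in H,\quad\zeta\in\bbC,\quad|\zeta|\le4.
\]
Then $1\le C_\epsilon\ell\,\clE$, where $\clE\coloneqq\clD(v)+\ell\norm{g}{H}^2$.
\end{lemma}

\begin{proof}
Put $p\coloneqq g+\zeta F_0v$ and $Y_t\coloneqq r^{-1}\int_{\Omega_t}(|v|^2+r^2|\nabla v|^2)$. Since $\Lambda\le2\ell$, and $\Lambda\le2\Lambda_j$ on $\omega^j$,
\begin{equation}\label{p}
\int_\Omega\Lambda\bigl(|F_0v|^2+|p|^2\bigr)\le C\clE.
\end{equation}

\emph{Step 1: a multiplier in each cell.}
The walls cut $\Omega$ into convex cells $Q$. Each has the form $\bigcap_i\{\delta_i>0\}$, where the $\delta_i$ are the signed distances to the $2d$ faces of a grid cube and to the facet hyperplanes of $\Omega$. The number of indices $i$ depends only on $\Omega$, and $\delta=\min_i\delta_i$ in $Q$. Write $\partial_i\coloneqq\nabla\delta_i\cdot\nabla$.

Take a smooth $\chi_0\colon\bbR\to[0,1]$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. In $Q$, put $\chi\coloneqq\prod_i\chi_0(\delta_i/r)$ and $\phi\coloneqq\chi v$. Then $\phi\in W^{2,2}(Q)$ has compact support in $Q$, equals $v$ outside $\Omega_r$, and satisfies
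\[
r(\Delta+\xi^2)\phi=\chi p+q,\qquad|q|\le C(|\nabla v|+r^{-1}|v|)1_{\Omega_r}.
\]
For $r\le\varsigma\le\ell$ let $\psi(t)\coloneqq t/(t+\varsigma)$ and $X_i\phi\coloneqq\psi(\delta_i)\partial_i\phi+\frac12\psi'(\delta_i)\phi$. Note that
\begin{equation}\label{X}
|X_i\phi|\le C(|\nabla v|+r^{-1}|v|).
\end{equation}
The operator $X_i$ is skew-symmetric, and integration by parts gives
\[
-\re\int_Q(\Delta+\xi^2)\phi\,\overline{X_i\phi}=\int_Q\Bigl(\psi'|\partial_i\phi|^2-\tfrac14\psi'''|\phi|^2\Bigr)=\varsigma\int_Q\Bigl(\frac{|\partial_i\phi|^2}{(\delta_i+\varsigma)^2}-\frac32\frac{|\phi|^2}{(\delta_i+\varsigma)^4}\Bigr).
\]
From $\int_Q(\delta_i+\varsigma)^{-4}|\phi|^2=\frac23\re\int_Q(\delta_i+\varsigma)^{-3}\overline\phi\,\partial_i\phi$ we get the Hardy inequality
\[
\int_Q(\delta_i+\varsigma)^{-4}|\phi|^2\le\tfrac49\int_Q(\delta_i+\varsigma)^{-2}|\partial_i\phi|^2.
\]
As $1-\frac32\cdot\frac49=\frac13$, we arrive at
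\begin{equation}\label{Z}
Z\coloneqq\sup_{r\le\varsigma\le\ell}r^2\varsigma\sum_{Q,i}\int_Q\frac{|\partial_i\phi|^2}{(\delta_i+\varsigma)^2}\le3r\sup_{r\le\varsigma\le\ell}\sum_{Q,i}\Bigl|\int_Q(\chi p+q)\overline{X_i\phi}\Bigr|<\infty.
\end{equation}
The definition of $Z$ and the Hardy inequality also give
\begin{equation}\label{H}
\sum_{Q,i}\int_{Q\cap\{\delta_i<8t\}}\bigl(|\phi|^2+t^2|\partial_i\phi|^2\bigr)\le Ct^3r^{-2}Z,\qquad r\le t\le\ell.
\end{equation}
Taking $t=\ell$ and the faces of the grid cubes, we find $r^2\norm{\nabla\phi}{H}^2\le C\ell Z$. Therefore
\begin{equation}\label{one}
1\le4r^2\norm{\nabla v}{H}^2\le C\ell(Z+Y_r).
\end{equation}

\emph{Step 2: the layer around the walls.}
Let $t\ge r$ and $\theta\coloneqq\min\{1,(2-\delta/t)_+\}$. If $\omega^j\subset\Omega_t$, then $\theta=1$ on $\omega^j$; otherwise $\Lambda_j\ge r/2$. Hence $\clD(\theta^2v)\le\clD(v)+2r^{-1}\int_{\Omega_{2t}}|v|^2$. Test the equation for $v$ with $\theta^2v\in V$ and use $|(F_0v,\theta^2v)_H|^2\le\clD(v)\clD(\theta^2v)$. By Young's inequality,
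\[
Y_t\le C\clE+Cr^{-1}\int_{\Omega_{2t}}|v|^2.
\]
For $t=r$ we bound the last integral by~\eqref{poinc}. For $t=4r$ we use~\eqref{H} and the fact that $v=\phi$ outside $\Omega_r$. This gives
\begin{equation}\label{Y}
Y_r\le C\clE+C\epsilon^2Y_{4r},\qquad Y_{4r}\le C(\clE+Y_r+Z).
\end{equation}

\emph{Step 3: the balls far from the walls.}
Call $j$ \emph{far} if $\delta(x^j)>3r$. We claim that, uniformly in $\varsigma$ and $i$,
\begin{equation}\label{far}
r^2\sum_{j\text{ far}}\Lambda_j^{-1}|\omega^j|^{-1}\Bigl|\int_{\omega^j}X_i\phi\Bigr|^2\le C_\epsilon(Z+\clE).
\end{equation}
Group the far indices according to $t<\delta(x^j)\le2t$, with $t=3\cdot2^kr$ and $k\ge0$. In a nonempty group we have $t\le\ell$ and $t\le\Lambda_j\le3t$, and the balls $B_j\coloneqq B(x^j,t/2)$ have overlap at most $C_\epsilon$. Each $B_j$ lies in one cell. Choose $i(j)$ with $\delta_{i(j)}(x^j)=\delta(x^j)$. On $B_j$ we have $\delta\ge t/2$, $\phi=v$, and $\delta_{i(j)}<3t$.

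Let $\theta_j$ be a standard cutoff supported in $B(x^j,t/4)$ and equal to $1$ on $B(x^j,t/8)\supset\omega^j$. Put $\beta_1\coloneqq\theta_j\psi(\delta_i)$ and $\beta_2\coloneqq t\theta_j\psi'(\delta_i)$. Since $|\psi^{(n)}(x)|\le n!\,x^{-n}$ for $x>0$, the derivatives of order $n\le2$ of $\beta_1$ and $\beta_2$ are bounded by $Ct^{-n}$. Further,
\[
\int_{\omega^j}X_i\phi=\int_{\omega^j}\partial_i(\beta_1v)-\frac1{2t}\int_{\omega^j}\beta_2v.
\]
For $\beta\in\{\beta_1,\beta_2\}$ we have $(\Delta+\xi^2)(\beta v)=r^{-1}\beta p+2\nabla\beta\cdot\nabla v+v\Delta\beta$. The gradient term is controlled by the interior Caccioppoli inequality
\[
r^2\int_{B(x^j,t/4)}|\nabla v|^2\le C\int_{B_j}(|v|^2+r^2|p|^2).
\]
Now Lemma~\ref{lem:ball}, with $B=\omega^j$, $\varphi=\beta v$, and $e=\nabla\delta_{i(j)}$, yields
\[
\Bigl|\int_{\omega^j}X_i\phi\Bigr|^2\le C_\epsilon t^{d-2}(r/t)^{1/2}\int_{B_j}\bigl(|\phi|^2+t^2|\partial_{i(j)}\phi|^2+t^2|p|^2\bigr).
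\]
By~\eqref{H} and~\eqref{p}, the group contributes to~\eqref{far} at most
\[
C_\epsilon r^2t^{-3}(r/t)^{1/2}\bigl(t^3r^{-2}Z+t\clE\bigr)\le C_\epsilon2^{-k/2}(Z+\clE).
\]
Summation over $k$ proves the claim.

\emph{Step 4: conclusion.}
We estimate the right side of~\eqref{Z} term by term, using~\eqref{X}.
\begin{itemize}
\item The term $q$ contributes at most $CY_r$.
\item The term $\chi g$ contributes at most $C\norm{g}{H}\le C(\clE(Z+Y_r))^{1/2}$, by~\eqref{one}.
\item The balls which are not far lie in $\Omega_{4r}$, and $\Lambda\ge r/2$ where $\chi\ne0$. By~\eqref{p}, their part of $\chi\zeta F_0v$ contributes at most $C(\clE Y_{4r})^{1/2}$.
\item By the Cauchy--Schwarz inequality and~\eqref{far}, the far balls contribute at most $C_\epsilon(\clE(Z+\clE))^{1/2}$.
\end{itemize}
The second inequality in~\eqref{Y} and Young's inequality now give $Z\le CY_r+C_\epsilon\clE$, where the first constant does not depend on $\epsilon$. Inserting this in~\eqref{Y}, we get $Y_r\le C\epsilon^2Y_r+C_\epsilon\clE$. For small $\epsilon$ it follows that $Y_r+Z\le C_\epsilon\clE$, and~\eqref{one} finishes the proof.
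\end{proof}

\subsection{Satisfiability of Assumption~\ref{ass:F}}
\begin{theorem}\label{thm:upper}
There are $\epsilon$ and $C_1$, depending only on $\Omega$, such that the following holds. If $\rho\ge C_1R$ and $h_\rho\le\diam\Omega$, then the operators~\eqref{FUW}, with the balls and gains of Section~\ref{ssec:place}, satisfy Assumption~\ref{ass:F}. The numbers of actuators and sensors are at most $C(1+\ell_\rho)N(\rho)$.
\end{theorem}

\begin{proof}
The count is~\eqref{count}. Let $s\in\bbC_+$, $v\in\rmD(A)$, and $\norm{v}{H}=1$. Put $\tau\coloneqq|s|$, $\xi\coloneqq\norm{\nabla v}{H}$, and $f\coloneqq(s+m(s)A+cF_0)v$. We show that $\norm{f}{H}\ge\rho/C$, and we may assume $\norm{f}{H}\le\rho/4$. From $s+m(s)\xi^2+c\clD(v)=(f,v)_H$ and~\eqref{m-est},
\begin{equation}\label{basic}
J(\tau)\xi^2+c\clD(v)\le\norm{f}{H},\qquad|s+m(s)\xi^2|\le2\norm{f}{H}\le\rho/2.
\end{equation}

\emph{The case $\tau\ge\tau_\rho$.} Here $m(\tau)/J(\tau)\le\tau/\rho$ by Lemma~\ref{lem:scales}. So $\tau\le(2+\sqrt2\,\tau/\rho)\norm{f}{H}\le4(\tau/\rho)\norm{f}{H}$.

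\emph{The case $\tau\le\rho$.} Here $|m(s)|\ge m(\rho)/\sqrt2\ge\rho\ell^2/4$, and~\eqref{basic} gives $\ell^2\xi^2\le6$. Since $\Omega_\ell=\Omega$, inequality~\eqref{poinc} gives $1\le C\norm{f}{H}/\rho+C\epsilon^2$. We fix $\epsilon\le\epsilon_0$ so that the last term is at most $\frac12$.

\emph{The case $\rho\le\tau\le\tau_\rho$.} Put $r\coloneqq c/\tau\in[h,\ell]$. By~\eqref{m-est} and~\eqref{speed} we have $cr/4\le|m(s)|\le\sqrt2\,cr$, and by~\eqref{basic} we have $\tau/2\le|m(s)|\xi^2\le3\tau/2$. Hence $\frac12\le r\xi\le3$. Moreover, $r(\Delta+\xi^2)v=g+\zeta F_0v$, with
\[
\zeta=\frac{cr}{m(s)},\qquad g=\frac r{m(s)}\bigl((s+m(s)\xi^2)v-f\bigr),\qquad|\zeta|\le4,\qquad\norm{g}{H}\le\frac{12}c\norm{f}{H}.
\]
Lemma~\ref{lem:helm} gives $1\le C(\norm{f}{H}/\rho+144\norm{f}{H}^2/\rho^2)\le37C\norm{f}{H}/\rho$.
\end{proof}

\section{Optimality of the numbers of actuators and sensors}\label{sec:lower}
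\begin{theorem}\label{thm:lower}
There are $\ell_\Omega>0$ and $C_2$, depending only on $\Omega$, such that the following holds when $\ell_{R/8}\le\ell_\Omega$ and $D\ge8$. In {\rm(a)} and {\rm(b)}, let $a=-R$ and $b=0$.
\begin{enumerate}
\item[(a)] If, with $M$ actuators, \eqref{cost} can be achieved for every $y_0$, then $N(R/8)\le C_2M\ln D$.
\item[(b)] If, with $S$ sensors and some $L\in\clL(\bbR^S,H)$, all solutions of $\clP z=LW^\vee z$ satisfy~\eqref{cost}, then $N(R/8)\le C_2S\ln D$.
\item[(c)] Given any $M\le N(R/8)/C_2-2$ actuators, there are a time-independent, possibly nonlocal, operator $\Arc\in\clL(H)$ of norm at most $2R$ and a state $y_0$ for which no input gives $y\in\rmL^2(\bbR_+;H)$.
\end{enumerate}
\end{theorem}

Part (c) shows that, for general bounded operators $\Arc$, the obstruction persists without any cost bound. In this section $\rho=R/8$ and $(c,h,\ell)=(c_\rho,h_\rho,\ell_\rho)$. The function $\clZ(s)\coloneqq(R-s)/m(s)$ is holomorphic in $\bbC_+$, and $s-R+m(s)A=m(s)(A-\clZ(s))$. We first find many unstable modes with nearly the same complex frequency.

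\begin{lemma}\label{lem:cluster}
If $\ell\le\ell_\Omega$, there are $\alpha\ge0$, $\beta>0$, and $s_0$ with $\re s_0\ge R/4$ such that $A$ has at least $N(\rho)/C$ eigenvalues in $[\alpha-\beta,\alpha+\beta]$, counted with multiplicity, and
\[
\clZ(s_0)=\alpha,\qquad|m(s_0)|\beta\le\rho,\qquad|\clZ(s)-\alpha|\ge2\beta\quad\mbox{for }|s-s_0|=\rho.
\]
\end{lemma}

\begin{proof}
By Weyl's law there is $\xi_\Omega>0$ such that, for $\xi\ge\xi_\Omega$, the number of eigenvalues in $[0,\xi^2]$ lies between $\xi^d/C$ and $C\xi^d$. Take $\ell_\Omega\coloneqq1/(2\xi_\Omega)$. Then there is $C_3\ge64$ such that, if $\ell\ge C_3h$, at least $h^{-d}/C$ eigenvalues have their square root in $[16/\ell,1/(2h)]$.

\emph{The case $\ell<C_3h$.} Take $\alpha=0$, $s_0=R$, and $\beta=1/(4\ell^2)$. The interval $[0,\beta]$ contains at least $\ell^{-d}/C\ge N(\rho)/C$ eigenvalues. For $|s-R|\le\rho$ we have $|m(s)|\le\sqrt2\,m(\rho)\le2\rho\ell^2$, which gives both inequalities.

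\emph{The case $\ell\ge C_3h$.} By the pigeonhole principle, there is $\alpha$ with $16/\ell\le\sqrt\alpha\le1/(2h)$ such that at least $h^{1-d}/(C\ell)$ eigenvalues have their square root in $[\sqrt\alpha-1/(48\ell),\sqrt\alpha]$. They lie within $\beta\coloneqq\sqrt\alpha/(24\ell)$ of $\alpha$.

For $R\le\tau\le\tau_\rho$ we have $J(\tau)\le(\rho/\tau)m(\tau)$, hence $\frac78m(\tau)\le\tau I(\tau)\le m(\tau)$. By~\eqref{m-est} and~\eqref{speed},
\begin{equation}\label{annulus}
c^2/4\le|s|^2I(s)\le2c^2,\qquad J(s)/I(s)\le R/2,\qquad\mbox{for }s\in\bbC_+,\ R\le|s|\le\tau_\rho.
\end{equation}
Thus $\alpha I(s)\ge1$ if $|s|=R$, and $\alpha I(s)<1$ if $|s|=\tau_\rho$. Now $I(s)$ is strictly decreasing in $\im s>0$. So for each $x\in[R/4,R/2]$ there is a unique $s(x)$ with real part $x$, positive imaginary part, and $\alpha I(s(x))=1$. It depends continuously on $x$, and $R\le|s(x)|\le\tau_\rho$. Put $P(s)\coloneqq s-R+\alpha m(s)$. By~\eqref{IJ},
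\[
P(s(x))=2x-R+(J/I)(s(x)),
\]
which is nonpositive at $x=R/4$ and positive at $x=R/2$. We obtain a zero $s_0=s(x)$ of $P$, that is, $\clZ(s_0)=\alpha$. By~\eqref{annulus}, $|s_0|\ge c\sqrt\alpha/2$.

The measure $\rmd\pi\coloneqq\alpha|s_0+\sigma|^{-2}\rmd\mu$ has mass $1$ and mean at most $\alpha J(s_0)\le R/2$. Subtracting $P(s_0)=0$, we get the factorization
\[
P(s)=(s-s_0)\Bigl(1-\int\frac{\overline{s_0}+\sigma}{s+\sigma}\rmd\pi\Bigr)=(s-s_0)(s-\overline{s_0})\int\frac{\rmd\pi}{s+\sigma}.
\]
Let $|s-s_0|\le\rho$. Since $\rho\le|s_0|/8$ and $\re s_0\le|s_0|/2$, we have $|s-\overline{s_0}|\ge|s_0|$. By~\eqref{m-est} for $\pi$ and Jensen's inequality, the last integral has modulus at least $2^{-1/2}(|s|+R/2)^{-1}\ge(3|s_0|)^{-1}$. Thus $|P(s)|\ge|s-s_0|/3$. Also,
\[
|m(s)|\le\sqrt2\,m(\tfrac78|s_0|)\le2m(|s_0|)\le2c^2/|s_0|\le4c/\sqrt\alpha.
\]
Hence $|m(s_0)|\beta\le\rho/6$, and on the circle $|\clZ-\alpha|=|P/m|\ge\rho\sqrt\alpha/(12c)=2\beta$.
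\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\langle\cdot,\cdot\rangle$ be the complex bilinear extension of the scalar product of $H$. Let $\clU$ be the span of the actuators in (a) and (c), and of the sensors in (b). In cases (a) and (b) we claim that, for every real unit vector $y_0$, there is a holomorphic $Y\colon\bbC_+\to H$ with
\begin{equation}\label{laplace}
\norm{Y(s)}{H}^2\le\frac D{2R\re s},\qquad m(s)\langle Y(s),(A-\clZ(s))\phi\rangle=\langle y_0,\phi\rangle\quad\mbox{for all }\phi\in\rmD(A)\cap\clU^\perp.
\end{equation}
In case (a) take $Y=\widetilde y$. Testing with $\phi$ removes the input, so no growth condition on $u$ is needed. In case (b), the operator $T(s)\colon z_0\mapsto\widetilde z(s)$ is holomorphic, its squared norm is at most $D/(2R\re s)$, and it is a right inverse of $s-R+m(s)A-LW^\vee\colon\rmD(A)\to H$. The latter operator is Fredholm of index zero, so $T(s)$ is its inverse. Since the range of $(LW^\vee)^\top$ lies in $\clU$, we can take $Y(s)=T(s)^\top y_0$.

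Let $E$ be the span of the eigenfunctions given by Lemma~\ref{lem:cluster}, and $B\coloneqq(A-\alpha)|_E$, so that $\norm{B}{\clL(E)}\le\beta$. Suppose that $q\ge1$ is an integer with $q\dim\clU<\dim E$. Then there is a real unit vector $y_0\in E$ with $B^ky_0\in\clU^\perp$ for $0\le k<q$. On the circle $|s-s_0|=\rho$, write $\zeta(s)\coloneqq\clZ(s)-\alpha$ and use $\phi=\sum_{k<q}\zeta^{-k-1}B^ky_0$ in~\eqref{laplace}. We get
\[
m\,\zeta^{-q}\langle Y,B^qy_0\rangle-m\langle Y,y_0\rangle=\sum_{k=0}^{q-1}\zeta^{-k-1}\langle y_0,B^ky_0\rangle.
\]
Multiply by $\zeta'/(2\pi\rmi)$ and integrate over the circle. The second term on the left is holomorphic in the disc, and the terms with $k\ge1$ are derivatives, so they all drop out. The term $k=0$ gives the number of zeros of $\zeta$ in the disc, which is at least $1$. Therefore
\[
1\le\rho\,2^{-q}\max_{|s-s_0|=\rho}|m(s)\zeta'(s)|\norm{Y(s)}{H}.
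\]
On the circle $\re s\ge R/8$, so $\norm{Y}{H}\le2\sqrt D/R$ and $|R-s|\le9|s|$. By~\eqref{m-est}, $|m'(s)|\le I(s)\le\sqrt2\,|m(s)|/|s|$, so $|m\zeta'|=|1+(R-s)m'/m|\le14$. It follows that $2^q\le4\sqrt D$. Consequently, the least integer $q$ with $2^q>4\sqrt D$ satisfies $\dim E\le q\dim\clU$. This proves (a) and (b).

In case (c), $\dim E\ge M+2$. Take real orthonormal $\phi_1,\phi_2\in E\cap\clU^\perp$ and put $\phi\coloneqq\phi_1+\rmi\phi_2$. Define a real operator $G$, vanishing on $\{\phi_1,\phi_2\}^\perp$, by $G\phi=-m(s_0)B\phi$. Its norm is at most $\sqrt2\rho\le R$. Take $\Arc=-R+G^\top$ and $y_0=\phi_1$. A solution in $\rmL^2(\bbR_+;H)$ would satisfy
\[
1=\langle y_0,\phi\rangle=\langle\widetilde y(s_0),(s_0-R+m(s_0)A+G)\phi\rangle=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the Main Result]
By Lemma~\ref{lem:scales} and the monotonicity of $m(\tau)$ and $\tau m(\tau)$, every $\rho\ge R/8$ satisfies $\ell_\rho^2\le64\rme\,m(R)/R\le64\rme/C_\Omega$. For $C_\Omega$ large, Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:upper} with $\rho=C_\Omega R$, combined with Theorem~\ref{thm:stab}, gives the remaining statements.
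\end{proof}

\section{Exponential and weakly singular kernels}\label{sec:kernels}
\begin{corollary}
Let $R\ge C_\Omega m(R)$ and $D\ge8$. Then~\eqref{order-exp} holds with constants depending on $(\Omega,D)$, and~\eqref{order-ws} with constants depending on $(\Omega,D,\gamma)$. For $\fkK(t)=\rme^{-\gamma t}$ with $\gamma\le R/16$, a number of balls of the order~\eqref{order-exp} also suffices to make the solutions of~\eqref{CL} satisfy
\[
\norm{(y,z)(t)}{H\times H}\le C\Bigl(1+\frac\eta{\nu R}\Bigr)^{1/2}\rme^{-\gamma t}\norm{(y_0,z_0)}{H\times H}.
\]
\end{corollary}

\begin{proof}
Let $\fkK(t)=\rme^{-\gamma t}$ and $\rho\ge2\gamma$. By~\eqref{speed}, $c_\rho^2\asymp\rho m(\rho)\asymp\nu\rho+\eta$. If $\eta=0$, then $\tau_\rho=\rho$. Otherwise the equation $\kappa(\tau)=\rho$ reads
\[
(1-\rho/\tau)\bigl(\gamma+\nu\eta^{-1}(\tau+\gamma)^2\bigr)=\rho.
\]
It implies $\nu(\tau_\rho+\gamma)^2\ge\eta\rho/2$, and also $\nu\tau_\rho^2\le2\eta\rho$ if $\tau_\rho\ge2\rho$. Hence $\tau_\rho^2\asymp\rho^2+\eta\rho/\nu$, and
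\[
h_\rho\asymp(\nu/\rho)^{1/2},\qquad\ell_\rho\asymp h_\rho\bigl(1+\eta/(\nu\rho)\bigr)^{1/2}.
\]
Now~\eqref{order-exp} follows from~\eqref{main}. The pair $\rme^{\gamma t}(y,z)$ solves~\eqref{CL} with kernel $\fkK=1$ and with $a-\gamma$ in place of $a$. So the decay estimate follows from~\eqref{CLest} and~\eqref{gains}, if we design the devices for that kernel and the bound $2R$.

For $\fkK(t)=t^{\gamma-1}$ we have $m(\tau)=\nu+\eta\Gamma(\gamma)\tau^{-\gamma}$ and $J\ge(1-\gamma)m$. Thus $\rho\le\tau_\rho\le\rho/(1-\gamma)$ and $N(\rho)\asymp\ell_\rho^{-d}\asymp(\rho/m(\rho))^{d/2}$.
\end{proof}

Thus the decay rate $\gamma$ of~\cite{KMR} is retained with the smaller number of devices.

\begin{remark}\label{rem:modes}
Let $\fkK(t)=\rme^{-\gamma t}$, $a=-R$, and $b=0$. The free evolution of an eigenfunction with eigenvalue $\alpha$ has an amplitude with Laplace transform
\[
\frac{s+\gamma}{(s-R+\nu\alpha)(s+\gamma)+\eta\alpha}.
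\]
The zeros of the denominator add up to $R-\nu\alpha-\gamma$. So, if $\gamma\le R/16$, each mode with $\nu\alpha\le R/2$ grows at rate at least $R/5$, for every $\eta$. The saving in~\eqref{order-exp} therefore does not come from having fewer unstable modes.

It also depends on the placement. Take $\Omega=(0,1)^d$ with Neumann conditions, and suppose that each support is a box concentric with a cell of the uniform grid of $k^d$ cubes, as in a chessboard pattern. Then $\cos(k\pi x_1)$ is orthogonal to all actuators. Stabilization forces $\nu k^2\pi^2>R/2$, however large $\eta$ is.
\end{remark}

\section{Large memory coefficients}\label{sec:large}
For fixed $R$, the condition $R\ge C_\Omega m(R)$ fails when $\eta\to\infty$. In this limit the single-gain feedback of~\cite{KMR} works with very few devices. Let $\mathfrak n(\alpha)$ be the largest multiplicity of an eigenvalue of $A$ in $[0,\alpha]$, and $0$ if there is none.

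\begin{theorem}\label{thm:large}
Fix $\nu$, $R$, and a kernel $\fkK\ne0$. Let $P_\clU$ be the orthogonal projection onto a finite-dimensional space $\clU\subset H$, and suppose that no eigenfunction of $A$ with eigenvalue at most $4R/\nu$ is orthogonal to $\clU$. Then there is $\lambda_*$ such that, for each $\lambda>\lambda_*$, the operator $F=\lambda P_\clU$ satisfies~\eqref{res} for all $\eta\ge\eta_*(\lambda)$.

Hence, for $\eta$ large enough, $\mathfrak n(4R/\nu)$ actuators and as many sensors, given by disjoint balls with equal gains, yield the conclusions of Theorem~\ref{thm:stab} for all $(a,b)$ as in~\eqref{ab}.
\end{theorem}

\begin{proof}
Choose $\lambda_*>0$ such that $\lambda_*\norm{P_\clU v}{H}^2\ge4R$ for all unit eigenfunctions $v$ with eigenvalue at most $4R/\nu$, and let $\lambda>\lambda_*$. Suppose that~\eqref{res} fails for $\eta_n\to\infty$, at points $s_n$ and unit vectors $v_n$. Write $m_n$ for the corresponding values of $m(s_n)$. Testing with $v_n$ gives
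\begin{equation}\label{lim}
\nu\norm{\nabla v_n}{H}^2+\lambda\norm{P_\clU v_n}{H}^2\le4R.
\end{equation}
Moreover, $(s_n+m_nA)v_n$ is bounded in $H$, and so $|s_n|/(1+|m_n|)$ is bounded. Since $\sqrt2\,|m_n|\ge\eta_n\widetilde\fkK(|s_n|)$, no subsequence of $m_n$ is bounded. Along a subsequence, $-s_n/m_n\to\alpha$ and $v_n\to v$, weakly in $V$ and strongly in $H$. Then $Av=\alpha v$ and $\norm{v}{H}=1$. By~\eqref{lim}, $\nu\alpha+\lambda\norm{P_\clU v}{H}^2\le4R$, which contradicts $\lambda>\lambda_*$.

Now let $n=\mathfrak n(4R/\nu)$. If $e_1,\dots,e_k$ is a basis of one of the finitely many eigenspaces concerned, then $\det(e_i(x^j))_{i,j\le k}$ is a nonzero real-analytic function of $(x^1,\dots,x^n)\in\Omega^n$. So almost every tuple makes all these determinants nonzero. The indicator functions of small balls around its points then span a space $\clU$ as required. We take one tuple for the actuators and another for the sensors.
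\end{proof}

On a rectangle whose squared side ratio is irrational, all eigenvalues are simple. There, one actuator and one sensor suffice for any $R$, once $\eta$ is large enough. Conversely, for exponential kernels with $\gamma\le R/16$, Remark~\ref{rem:modes} shows that at least $\mathfrak n(R/(2\nu))$ actuators are needed for every $\eta$.

\section{Final remarks}\label{sec:final}
For completely monotone kernels and $R\ge C_\Omega m(R)$, the number of devices needed at bounded cost is governed by two lengths, $h_\rho$ and $\ell_\rho$, with $\rho$ comparable to $R$. Without memory the two coincide. Memory can increase both, as the weakly singular kernel does, or separate them, as the exponential kernel does.

\subsection{On static output feedback}
If each actuator also measures the mean of the state over its own ball, then $-F_Uy$ is a static and decentralized output feedback. No observer is needed, and~\eqref{ISS} holds with absolute constants. With separate sensors, the effect of $z_0$ on $y$ in~\eqref{CLest} carries the factor $R^{-1}\norm{F_U}{\clL(H)}\le\tau_\rho/R$. We have not shown that this factor can be removed.

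\subsection{On the range of parameters}
Between the range of the Main Result and that of Theorem~\ref{thm:large}, Theorem~\ref{thm:upper} still gives the upper bound $Ch_\rho^{1-d}$ when $h_\rho\le\diam\Omega\le\ell_\rho$. We have not determined the optimal number there, and we expect it to depend on the fine distribution of the eigenvalues. For a general kernel, $N(C_\Omega R)$ need not be comparable to $N(R/8)$, so~\eqref{main} locates the count only up to a constant factor in $R$. The restriction $d\ge2$ is used in~\eqref{count} and in Lemma~\ref{lem:ball}.

\end{document}
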